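# Hard Semidefinite Programs That Stay Hard in Every Lift: Sharp Bounds on the Strict Complementarity Gap

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Strict Complementarity, lifts, Max-Cut, Borsuk–Ulam theorem.

## Abstract

Wei and Wolkowicz generate semidefinite programs with a prescribed strict complementarity gap. We ask how far this gap can be lowered by writing the same feasible set as an affine image of another spectrahedron, of any size, with the objective unchanged. We call the smallest achievable value the *intrinsic gap*.

We prove two lower bounds and show that both are attained. The first is the semidefinite rank of the critical cone. It shows that no lift lowers the gap of a primal Wei–Wolkowicz instance or of a Max-Cut relaxation. It is also exact for solvable, strictly feasible convex quadratically constrained programs.

The second bound is topological, and it applies to unconstrained problems for which the first is zero. For example, consider lifts of the epigraph of $\|x\|^2+\delta\|x_+\|^2$ on $\mathbb R^d$. The intrinsic gap is $0$ for $\delta=0$, exactly $\lceil(\sqrt{8d+1}-1)/2\rceil$ for all sufficiently small $\delta>0$, and exactly $d$ for $\delta\ge36d^4$.

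## 1 Introduction

A solvable linear program has a strictly complementary optimal pair, whichever linear formulation is used. In Semidefinite Programming, SDP, such a pair need not exist. Consider

$$\text{(PSDP)}\qquad \min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},$$

$$\text{(DSDP)}\qquad \max\{b^Ty:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\},$$

where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and the matrices lie in $\mathcal S^n$, the real symmetric matrices of order $n$. If $X,Z$ are complementary optimal solutions of maximum rank, the *strict complementarity gap* is $g=n-\operatorname{rank}X-\operatorname{rank}Z$.

Wei and Wolkowicz [14] call an instance *hard* when $g>0$. They construct instances with prescribed $g$, and their experiments show interior-point iteration counts growing with $g$. Standard superlinear convergence results, e.g. [11], assume $g=0$.

However, the gap belongs to a formulation. Repeating an active inequality whose multiplier is always zero raises the gap and leaves the problem unchanged. One may therefore hope that auxiliary variables can shrink or remove it. In this paper we determine, for several classes of problems, exactly how much they can achieve.

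Chua and Tunçel [4] show that strict complementarity is preserved when a cone is represented as a slice of another. De Carli Silva and Tunçel [5, Proposition 4.2] show that a strictly feasible SDP has $g=0$ exactly when its objective lies in the relative interior of a normal cone. They study the failure of this condition for Max-Cut in [6]. Pataki [13] generates all hard instances from a normal form, using row operations and congruences, which preserve the gap.

The theory of lifts, e.g. [7, 10], bounds the *order* of the matrices in a representation. This gives no lower bound on the gap: a linear program has gap zero, however large its lifts must be. We know of no earlier quantitative lower bounds on the gap that hold for all lifts.

### 1.1 Outline and Main Contributions

Section 2 defines the intrinsic gap $\gamma$. Put

$$\tau(d):=\min\{g:\ g(g+1)/2\ge d\}=\left\lceil\tfrac12(\sqrt{8d+1}-1)\right\rceil .$$

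1. In Section 3 we bound $\gamma$ below by the semidefinite rank of the critical cone. Every primal instance generated in [14] then has $\gamma=g$, so the gap guaranteed by [14, Theorem 2.4] is a lower bound for all lifts. The bound is also exact for strictly feasible convex quadratic constraints, where $\gamma$ can be exponentially smaller than the gap of the usual formulation.

2. In Section 4 we treat unconstrained convex problems with a positive second-order expansion at the minimizer. A lift with gap $g$ forces the limiting level set to be symmetric in some direction of every subspace of dimension greater than $g(g+1)/2$. If there is no such direction, then $\gamma\ge\tau(d)$.

3. In Section 5 we construct lifts with gap at most $\tau(d)$ for small perturbations of $\|x\|^2$ by convex, semidefinite representable functions that are positively homogeneous of degree two. This makes the second bound sharp in every dimension and yields the exact values in the abstract.

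All results concern exact lifts. We do not consider transformations that keep the minimizer but change the feasible set or the objective.

## 2 Lifts and the Intrinsic Gap

Norms are Euclidean or Frobenius. We write $H=H_+-H_-$ for the spectral splitting of a symmetric matrix, and $x=x_+-x_-$ for the componentwise splitting of a vector. A matrix of order zero counts as positive definite.

Let $K$ be a closed convex set, and let the linear function $\ell$ attain its minimum $p^*$ on $K$.

**Definition 2.1** A *lift* of $K$ of order $n$ is a pair of affine maps $X,\pi$ on some $\mathbb R^k$, with $X(z)\in\mathcal S^n$, such that

$$K=\pi(F),\qquad F:=\{z:\ X(z)\succeq0\}.$$

A point $z\in F$ is *optimal* if $\ell(\pi z)=p^*$. A *certificate* is a matrix $Z\succeq0$ with $\langle Z,X(z)\rangle=\ell(\pi z)-p^*$ for all $z$. The *gap* of the lift is the minimum of $n-\operatorname{rank}X(z)-\operatorname{rank}Z$ over optimal $z$ and certificates $Z$, or $\infty$ if there is no certificate. The *intrinsic gap* $\gamma(K,\ell)$ is the least gap of a lift of $K$.

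Certificates are the dual optimal slack matrices, so this agrees with the gap in Section 1. Linear equations can be eliminated, and several matrix inequalities can be placed in diagonal blocks. Thus the definition covers formulations of either form, (PSDP) or (DSDP).

For a convex function $f$, we write $\gamma(f)$ for the intrinsic gap of minimizing $w$ over $\{(x,w):f(x)\le w\}$.

We use strong duality in the following standard form.

**(SD)** If $X(z^\circ)\succ0$ for some $z^\circ$, and the affine function $\varphi$ has finite infimum $\varphi^*$ on $F$, then $\varphi-\varphi^*=\langle Z,X(\cdot)\rangle$ for some $Z\succeq0$.

The next lemma shows that facial reduction [3] does not increase the gap.

**Lemma 2.2** *Any lift can be replaced by a strictly feasible lift of no larger order and no larger gap. If $X$ and $\pi$ are linear, they can be kept linear. If $K$ is compact, a strictly feasible lift with no larger gap and compact $F$ exists.*

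**Proof.** Take $z^\circ$ in the relative interior of $F$, and let the columns of $Q$ be an orthonormal basis of the range $\mathcal R$ of $X(z^\circ)$. The affine space of all $z$ with $\operatorname{range}X(z)\subseteq\mathcal R$ contains $F$. Restrict to this space and replace $X$ by $Q^TXQ$. The new lift is strictly feasible, and feasible matrices keep their ranks. A certificate $Z$ gives the certificate $Q^TZQ$, whose nullity is no larger. Hence the gap does not increase.

Now suppose $K$ is compact and $F$ is unbounded. Let $X_1,\pi_1$ be the linear parts of $X,\pi$. There is $v\ne0$ with $X_1(v)\succeq0$ and $\pi_1v=0$. If $X_1(v)=0$, we can delete a variable.

Otherwise, replace $X$ by $X'=Q^TXQ$, where the columns of $Q$ are now an orthonormal basis of $\ker X_1(v)$. If $X'(z)\succ0$, then $X(z+sv)\succ0$ for large $s$, so $\pi z\in K$. Such points are dense in the new feasible set, and $K$ is closed. So we again have a strictly feasible lift of $K$.

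Each certificate satisfies $\langle Z,X_1(v)\rangle=0$. It therefore equals $QZ'Q^T$ for a new certificate $Z'$ of the same rank. The nullity of an optimal matrix does not increase, so neither does the gap. Each step lowers $n+k$, and the process ends with $F$ compact. ∎

## 3 A Lower Bound from the Critical Cone

Let $x^*$ lie in the relative interior of the optimal set. The *critical cone* is

$$\mathcal C:=\{v\in\operatorname{cl}\operatorname{cone}(K-x^*):\ \ell(v)=0\}.$$

It depends only on $(K,\ell)$. Its *semidefinite rank*, $\operatorname{rk}\mathcal C$, is the least order of a lift of $\mathcal C$ with $X$ and $\pi$ linear. Subspaces have rank zero.

**Theorem 3.1** $\gamma(K,\ell)\ge\operatorname{rk}\mathcal C$.

**Proof.** Take a strictly feasible lift with finite gap $g$. A relative interior point of its optimal set gives a matrix of maximum rank, and it projects into the relative interior of the optimal set of $K$. Translate so that this point and its image are both $0$. Then $\pi$ is linear and $p^*=0$.

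Let $\mathcal G$ be the cone of pairs $(\varphi,Z)$, with $\varphi$ a linear functional and $Z\succeq0$, such that

$$\langle Z,X(z)\rangle=\varphi(\pi z)\quad\text{for all }z.\tag{3.1}$$

By (SD), the functionals that occur are exactly those that are nonnegative on $K$. Choose $(\varphi^\circ,Z^\circ)$ in the relative interior of $\mathcal G$. The range $\mathcal R$ of $Z^\circ$ contains the range of every $Z$ occurring in $\mathcal G$. Setting $z=0$ in (3.1) gives $\mathcal R\subseteq\ker X(0)$.

Let $Z^*$ be a certificate of maximum rank, so that $(\ell,Z^*)\in\mathcal G$. Let the columns of $Q$ be a basis of $\mathcal R\cap\ker Z^*$. Their number is $\dim\mathcal R-\operatorname{rank}Z^*\le g$.

Let $\mathcal E$ be the space of solutions of (3.1) with $Z$ symmetric and $\operatorname{range}Z\subseteq\mathcal R$. Put

$$\mathcal G':=\{(\varphi,Z)\in\mathcal E:\ Q^TZQ\succeq0\}.$$

This cone contains $\mathcal G+\mathbb R(\ell,Z^*)$. If $(\varphi,Z)\in\mathcal E$ and $Q^TZQ\succ0$, then $Z+sZ^*\succeq0$ for large $s$. Such pairs are dense in $\mathcal G'$ because $Q^TZ^\circ Q\succ0$. Therefore $\mathcal G'=\operatorname{cl}(\mathcal G+\mathbb R(\ell,Z^*))$.

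By the bipolar theorem, $v\in\mathcal C$ if and only if $\varphi(v)\ge0$ throughout $\mathcal G'$. By (SD), applied to the inequality defining $\mathcal G'$, this holds if and only if some $U\succeq0$ satisfies

$$\varphi(v)=\langle U,Q^TZQ\rangle\quad\text{for all }(\varphi,Z)\in\mathcal E.$$

These are homogeneous linear equations in $(v,U)$, and $U$ has order at most $g$. ∎

### 3.1 Generated Instances and Max-Cut

The hypothesis of the next result is the primal nondegeneracy condition of [1].

**Corollary 3.2** *Let $X^*$ be an optimal solution of (PSDP) of maximum rank, and let the columns of $Q_P$ be a basis of its range. Suppose $A_1Q_P,\dots,A_mQ_P$ are linearly independent. Then the intrinsic gap of minimizing $\langle C,X\rangle$ over the feasible set of (PSDP) equals the gap $g$ of (PSDP).*

*This holds for every output of [14, Algorithm 2.3], and for the Max-Cut constraints $\operatorname{diag}X=(1,\dots,1)^T$ with any objective.*

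**Proof.** Let the columns of $Q_0$ be an orthonormal basis of $\ker X^*$. The map $\Delta\mapsto Q_0^T\Delta Q_0$ takes $\ker\mathcal A$ onto all symmetric matrices of that order. Indeed, if $W$ is orthogonal to its image, then $Q_0WQ_0^T=\mathcal A^*(y)$ for some $y$. This gives $\sum y_iA_iQ_P=0$, so $y=0$ and $W=0$.

If $\Delta\in\ker\mathcal A$ and $Q_0^T\Delta Q_0\succ0$, then $X^*+\varepsilon\Delta\succ0$ for small $\varepsilon>0$. Hence (PSDP) is strictly feasible, and the tangent cone at $X^*$ is

$$\{\Delta\in\ker\mathcal A:\ Q_0^T\Delta Q_0\succeq0\}.$$

Choose $Q_0=[Q_N|Q_D]$, where $Q_D$ spans the range of a maximum rank certificate $Z^*$. On $\ker\mathcal A$ the objective is $\langle Z^*,\Delta\rangle$. So $\Delta\mapsto Q_N^T\Delta Q_N$ maps $\mathcal C$ onto $\mathcal S^g_+$.

A linear lift of $\mathcal C$ of order $k$ thus gives a linear lift $(S,\pi)$ of $\mathcal S_+^g$ of order $k$. Since $\mathcal S_+^g$ contains no line, $\ker S\subseteq\ker\pi$. Comparing dimensions gives $k\ge g$. Theorem 3.1 yields $\gamma\ge g$, and (PSDP) is itself a lift with gap $g$.

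Step 4 of [14, Algorithm 2.3] imposes the linear independence, and [14, Theorem 2.4] shows that the planted solution has maximum rank. For Max-Cut, $A_iQ_P$ retains only row $i$ of $Q_P$, which is nonzero because $X^*_{ii}=1$. ∎

### 3.2 Quadratically Constrained Instances

**Theorem 3.3** *Let $K=\{x:f_i(x)\le0,\ i=1,\dots,m\}$, where the $f_i$ are convex quadratic or affine functions that are all negative at some point. If $\ell$ attains its minimum on $K$, then $\gamma(K,\ell)=\operatorname{rk}\mathcal C$.*

**Proof.** By Theorem 3.1, it suffices to construct a lift with gap at most $k:=\operatorname{rk}\mathcal C$.

Translate $x^*$ to $0$ and write $f_i(x)=\|B_ix\|^2-a_i(x)$ with $a_i$ affine. Let $\mathcal I=\{i:a_i(0)=0\}$. By strict feasibility, the tangent cone is $T=\{x:a_i(x)\ge0,\ i\in\mathcal I\}$. It is polyhedral and $\ell\ge0$ on it. So $T=\mathcal C+\operatorname{cone}\{v_1,\dots,v_J\}$ with $\ell(v_j)=1$.

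Let $(S,\pi)$ be a strictly feasible linear lift of $\mathcal C$ of order $k$. Then

$$x=\pi z+\sum_j\lambda_jv_j,\qquad \hat S:=\operatorname{Diag}(S(z),\lambda_1,\dots,\lambda_J)\succeq0$$

is a strictly feasible linear lift of $T$. By (SD), there are square matrices $R_i$ with $a_i(x)=\operatorname{trace}R_i^T\hat SR_i$ identically, for $i\in\mathcal I$.

For each $i\in\mathcal I$ and each row $l$ of $B_i$, introduce a square matrix variable $U_{il}$ of order $k+J$. Stack these vertically into $U$. Introduce also a symmetric variable $A$ with corresponding diagonal blocks $A_{il}$. Impose, for $i\in\mathcal I$,

$$\begin{bmatrix}A&U\\U^T&\hat S\end{bmatrix}\succeq0,\qquad (B_ix)_l=\operatorname{trace}U_{il}R_i,\qquad \sum_l\operatorname{trace}A_{il}\le1.\tag{3.2}$$

For $i\notin\mathcal I$, use the usual Schur complement form of $f_i\le0$, which is positive definite at $x=0$.

By the Cauchy–Schwarz inequality, (3.2) gives $(B_ix)_l^2\le a_i(x)\operatorname{trace}A_{il}$. Summing over $l$ shows that $x\in K$.

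Conversely, let $x\in K\subseteq T$, and choose $(z,\lambda)$ for $x$ with $\hat S\succeq0$. Put $c_{il}=(B_ix)_l/a_i(x)$, with $0/0=0$. Let $G$ be the vertical stack of the matrices $c_{il}R_i^T$. Then $U=G\hat S$ and $A=G\hat SG^T$ satisfy (3.2). So we have a lift of $K$.

The point $z=0$, $\lambda=0$, $U=0$, $A=\varepsilon I$, with small $\varepsilon>0$, is optimal and has total nullity $k+J$. The identity $\ell(x)=\sum_j\lambda_j$ gives a certificate of rank $J$. Hence the gap is at most $k$. ∎

**Remark 3.4** Minimize $w$ subject to $\|x\|^2\le w$, with $x\in\mathbb R^3$ in the cone over a regular $2^j$-gon. The usual formulation has gap $2^j$, since every facet inequality is active and every facet multiplier vanishes. The critical cone is the polygonal cone itself, which has a polyhedral lift of size $O(j)$ by [2]. So the intrinsic gap is $O(j)$.

## 4 A Lower Bound from Asymmetry

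Throughout this section, $f:\mathbb R^d\to\mathbb R$ is convex, $f(0)=0$, and

$$q(x):=\lim_{t\downarrow0}f(tx)/t^2\quad\text{exists and lies in }(0,\infty)\text{ for every }x\ne0.\tag{4.1}$$

Then $0$ is the only minimizer of $f$. By convexity, the convergence in (4.1) is locally uniform. The critical cone is the subspace $\mathbb R^d\times\{0\}$, so Theorem 3.1 gives no information.

Let $B:=\{x:q(x)\le1\}$ and $h(u):=\max_{x\in B}\langle u,x\rangle$.

**Definition 4.1** A vector $u\ne0$ is *balanced* if there is a point $p$ such that $p$ maximizes $\langle u,\cdot\rangle$ over $B$ and $-p$ minimizes it over $B$.

**Theorem 4.2** *Assume (4.1). If the epigraph of $f$ has a lift with finite gap $g$, then every subspace of $\mathbb R^d$ of dimension greater than $g(g+1)/2$ contains a balanced vector.*

The proof finds two nearly optimal points, pushed in opposite directions, that agree on the block responsible for the gap. Their half difference then gives the point $p$.

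### 4.1 Normal Form

Append the block $1-w\ge0$ to the lift and apply Lemma 2.2. We obtain a lift $\pi z=(x(z),w(z))$ of $\{(x,w):f(x)\le w\le1\}$ with gap at most $g$, compact $F$, and a point $z^\circ$ with $X(z^\circ)\succ0$.

After a translation and a congruence, a maximum rank optimal matrix and a maximum rank certificate are

$$X(0)=\operatorname{Diag}(I,0,0),\qquad Z^*=\operatorname{Diag}(0,0,I).$$

Call the three index blocks $P,N,D$. Then $|N|\le g$. By maximality, every optimal matrix vanishes outside its $PP$ block, and every certificate vanishes outside its $DD$ block.

The map $\pi$ and all blocks of $X$ other than $X_{PP}$ are linear, and $w(z)=\operatorname{trace}X_{DD}(z)$. Let $\hat X$ be the principal submatrix of $X$ on $N\cup D$.

**Lemma 4.3** *Let $y$ be optimal. Let $e,v$ be vectors, not necessarily feasible, with $\hat X(e)=0$ and*

$$\begin{bmatrix}X_{PP}(y)&X_{PD}(e)\\X_{PD}(e)^T&X_{DD}(v)\end{bmatrix}\succeq0.\tag{4.2}$$

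*Then $q(x(e))\le w(v)$.*

**Proof.** We first show that

$$\omega:=\inf\{w(v'):\ \hat X(v')\succeq\operatorname{Diag}(I,0)\}=0.\tag{4.3}$$

Clearly $\omega\ge0$, and a large multiple of $z^\circ$ is strictly feasible in (4.3). By (SD), there is $W\succeq0$ with

$$w(\cdot)-\omega=\langle W,\hat X(\cdot)-\operatorname{Diag}(I,0)\rangle.$$

The linear terms show that $W$, padded with zeros, is a certificate. Hence $W_{NN}=0$. The constant terms then give $\omega=\operatorname{trace}W_{NN}=0$.

Replacing $(y,e,v)$ by $((1-\eta)y,(1-\eta)e,(1-\eta)v+\eta z^\circ)$, with $0<\eta<1$, makes (4.2) positive definite. By continuity of $q$, it suffices to treat that case.

Put $z_t=y+te+t^2v$, and divide the rows and columns of $X(z_t)$ in $N\cup D$ by $t$. As $t\downarrow0$, the result tends to

$$L(v):=\begin{bmatrix}X_{PP}(y)&X_{PN}(e)&X_{PD}(e)\\X_{PN}(e)^T&X_{NN}(v)&X_{ND}(v)\\X_{PD}(e)^T&X_{ND}(v)^T&X_{DD}(v)\end{bmatrix}.$$

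A Schur complement shows that $L(v)+\operatorname{Diag}(0,sI,0)\succ0$ for some $s>0$. Given $\varepsilon>0$, (4.3) provides $v'$ with $\hat X(v')\succeq\operatorname{Diag}(sI,0)$ and $w(v')\le\varepsilon$.

Then $L(v+v')\succ0$, so $y+te+t^2(v+v')\in F$ for small $t$. Since $\pi y=0$ and $w(e)=0$, we get

$$f\big(tx(e)+t^2x(v+v')\big)\le t^2(w(v)+\varepsilon).$$

Divide by $t^2$, and let first $t$ and then $\varepsilon$ tend to zero. ∎

Define the linear map $\beta(z):=(\hat X(z),X_{PD}(z))$. Lemma 4.3 with $y=v=0$ shows that $\beta(e)=0$ implies $x(e)=0$. Therefore

$$x(z)\text{ is a linear function of }\beta(z).\tag{4.4}$$

### 4.2 Proof of Theorem 4.2

Let $\mathcal U$ be a subspace of dimension greater than $g(g+1)/2$. For $0<t\le1$ and a unit vector $u\in\mathcal U$, let $z_t(u)$ maximize

$$\langle u,x(z)\rangle/t-t\|z\|^2\quad\text{over}\quad F_t:=\{z\in F:\ w(z)\le t^2\}.$$

The maximizer is unique and depends continuously on $u$.

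The Borsuk–Ulam theorem [12] states that a continuous map from the $k$-sphere to $\mathbb R^k$ takes the same value at some pair of antipodal points. Apply it to $u\mapsto X_{NN}(z_t(u))$. We obtain a unit vector $u_t\in\mathcal U$ such that the points $z_t^\pm:=z_t(\pm u_t)$ satisfy

$$X_{NN}(z_t^+)=X_{NN}(z_t^-).\tag{4.5}$$

On $F_t$ we have $X_{DD}=O(t^2)$. Semidefiniteness and compactness of $F$ then give $X_{PD}=O(t)$. Also, the sets $x(F_t)/t=\{x:f(tx)\le t^2\}$ converge to $B$ in the Hausdorff metric, by (4.1). So along some sequence $t\downarrow0$,

$$u_t\to u,\quad z_t^\pm\to y^\pm,\quad \frac{x(z_t^\pm)}t\to p^\pm,\quad\frac{X_{PD}(z_t^\pm)}t\to V^\pm,\quad\frac{X_{DD}(z_t^\pm)}{t^2}\to G^\pm.$$

The points $y^\pm$ are optimal, and

$$\begin{bmatrix}X_{PP}(y^\pm)&V^\pm\\(V^\pm)^T&G^\pm\end{bmatrix}\succeq0,\qquad\operatorname{trace}G^\pm\le1.\tag{4.6}$$

Since $t\|z\|^2\to0$ uniformly on $F$, we have $\langle\pm u,p^\pm\rangle=h(\pm u)$. Since $X_{NN}(z_t^\pm)\to X_{NN}(y^\pm)=0$, semidefiniteness gives $X_{ND}(z_t^\pm)=o(t)$. Together with (4.5), this yields

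$$\beta\left(\frac{z_t^+-z_t^-}{2t}\right)\to\left(0,\frac{V^+-V^-}2\right).$$

The range of a linear map is closed, so this limit equals $\beta(e)$ for some $e$. By (4.4),

$$x(e)=p:=\tfrac12(p^+-p^-).$$

Likewise, some $v$ has $X_{DD}(v)=\frac12(G^++G^-)$, and hence $w(v)\le1$. Let $y=\frac12(y^++y^-)$.

Changing the sign of the off-diagonal blocks preserves semidefiniteness. Do this in one of the two matrices (4.6) and average them. This shows that both $(y,e,v)$ and $(y,-e,v)$ satisfy (4.2). By Lemma 4.3, both $p$ and $-p$ lie in $B$.

Thus $\langle u,p\rangle\le\min\{h(u),h(-u)\}$, while $2\langle u,p\rangle=h(u)+h(-u)$. So $\langle u,p\rangle=h(u)=h(-u)$, and $u$ is balanced. ∎

**Corollary 4.4** *Assume (4.1). If $q$ is differentiable and $\nabla q(x)+\nabla q(-x)\ne0$ for all $x\ne0$, then $\gamma(f)\ge\tau(d)$.*

**Proof.** If $\gamma(f)<\tau(d)$, there is a balanced vector $u$, with associated point $p$. Then $q(\pm p)=1$, $\nabla q(p)=\lambda u$ and $\nabla q(-p)=-\lambda'u$ for some scalars $\lambda,\lambda'$. Euler's identity gives $\lambda\langle u,p\rangle=2=\lambda'\langle u,p\rangle$. Hence $\nabla q(p)+\nabla q(-p)=0$, a contradiction. ∎

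## 5 Generating Lifts with the Smallest Gap

In this section $f=q$ is positively homogeneous of degree two. The set $B$ and the function $h$ are as in Section 4.

### 5.1 Symmetric Sets Contribute No Gap

**Lemma 5.1** *Let $\Gamma\subset\mathbb R^d\times\mathcal S_+^g$ be a compact convex set that has a lift and projects onto $B$. Suppose that for each $u$ with $h(u)=1$ there is $W\succeq0$ with*

$$|\langle u,x\rangle+\langle W,Y\rangle|\le1\quad\text{for all }(x,Y)\in\Gamma.\tag{5.1}$$

*Then $\gamma(q)\le g$.*

**Proof.** Inequality (5.1) extends to the symmetric set $\Sigma:=\operatorname{conv}(\Gamma\cup-\Gamma)$. So $(x,Y)\in\Sigma$ and $Y\succeq0$ together imply $x\in B$. Therefore

$$q(x)\le w\iff w\ge0\text{ and }(x,Y)\in\sqrt w\,\Sigma\text{ for some }Y\succeq0.\tag{5.2}$$

The convex hull of finitely many bounded sets with lifts has a lift [8]. By Lemma 2.2, $\Sigma$ has a lift $(L,\pi)$ of some order $n$, with compact feasible set and a point $z^\circ$ such that $L(z^\circ)\succ0$. Translate so that $\pi$ is linear, and write $L(z)=L_0+L_1(z)$ with $L_1$ linear.

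By compactness, $L_1(z)\succeq0$ only for $z=0$. So some $Z_0\succ0$ is orthogonal to the range of $L_1$. We scale it so that $\langle Z_0,L_0\rangle=\langle Z_0,L(z^\circ)\rangle=1$.

We claim that the system

$$\begin{bmatrix}L(y)&L_1(e)\\L_1(e)&wL_0+L_1(v)\end{bmatrix}\succeq0,\qquad\sigma=\pi e\tag{5.3}$$

has a solution $(y,e,v)$ exactly when $w\ge0$ and $\sigma\in\sqrt w\,\Sigma$.

Suppose (5.3) holds. The inner product of $Z_0$ with the lower diagonal block is $w$, so $w\ge0$. If $w=0$, that block vanishes, so $L_1(e)=0$ and $\sigma=0$. If $w=t^2$ with $t>0$, compress the matrix by $[\,I\ \ \pm I/t\,]$. This gives $L(c\pm e/t)\succeq0$, where $c=\frac12(y+v/t^2)$. Hence $\pi c\pm\sigma/t\in\Sigma$. Symmetry and convexity give $\sigma/t\in\Sigma$.

Conversely, let $w=t^2$ and $\sigma=t\sigma'$ with $\sigma'\in\Sigma$. Choose feasible $z^\pm$ with $\pi z^\pm=\pm\sigma'$. Put $y=\frac12(z^++z^-)$, $e=\frac t2(z^+-z^-)$ and $v=t^2y$. The matrix in (5.3) is then the average of the two positive semidefinite matrices

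$$\begin{bmatrix}1&\pm t\\\pm t&t^2\end{bmatrix}\otimes L(z^\pm).$$

This proves the claim.

By (5.2), adding $\sigma=(x,Y)$ and $Y\succeq0$ to (5.3) gives a lift of the epigraph of $q$, of order $2n+g$. The optimal point $y=z^\circ$, $e=v=0$, $w=0$ has rank $n$. The matrix $Z_0$, placed in the lower diagonal block of (5.3), is a certificate of rank $n$. So the gap is at most $g$. ∎

In particular, if $q$ is even and $B$ has a lift, then $\gamma(q)=0$.

### 5.2 The Construction

Let $r:\mathbb R^d\to[0,\infty)$ be convex and positively homogeneous of degree two, and suppose its epigraph has a lift. Put

$$q_\delta(x):=\|x\|^2+\delta r(x).$$

**Algorithm 5.2** *Constructing a lift for $q_\delta$ when $r$ is not even*

1. Set $g=\tau(d)$. Choose a unit vector $x_0$, and an open neighbourhood $\Omega$ of $x_0$ in the unit sphere, such that $r(u)<r(-u)$ on the closure of $\Omega$.

2. Choose an injective linear map $E_0$ from $x_0^\perp$ into the trace zero matrices of $\mathcal S^g$. Define
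$$E(sx_0+x'):=\kappa(\varepsilon sI+E_0x'),\qquad x'\perp x_0.$$
Take $\varepsilon>0$ so small that every unit vector $u$ with $Eu\succeq0$ lies in $\Omega$. Take $\kappa>0$ so small that $\|Ex\|\le\|x\|$ for all $x$.

3. Set $\rho(x):=\|x\|^2-\|Ex\|^2+\delta r(x)$. Let $\Gamma$ be the set of $(x,Y)$ for which there are $A,A'\succeq0$ with
$$Ex=A-A',\qquad Y\succeq A^2,\qquad\operatorname{trace}Y+\|A'\|^2+\rho(x)\le1.\tag{5.4}$$

4. Output the system (5.3) for $\Sigma=\operatorname{conv}(\Gamma\cup-\Gamma)$, together with $\sigma=(x,Y)$ and $Y\succeq0$.

In Step 2, $E_0$ exists because $d-1\le g(g+1)/2-1$. Nonzero matrices of trace zero have a negative eigenvalue, so $\lambda_{\min}(E_0x')\le-c\|x'\|$ for some $c>0$. Thus $E(sx_0+x')\succeq0$ forces $c\|x'\|\le\varepsilon s$, and a suitable $\varepsilon$ exists. Neither $\Omega$ nor $E$ depends on $\delta$.

**Theorem 5.3** *For $r$ as above, there is $\delta_0>0$ such that $\gamma(q_\delta)\le\tau(d)$ whenever $0<\delta\le\delta_0$.*

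**Proof.** If $r$ is even, then $\gamma(q_\delta)=0$. Otherwise, we verify the hypotheses of Lemma 5.1 for $q=q_\delta$ and the set $\Gamma$ of Algorithm 5.2.

The function $\rho$ is convex and nonnegative, and each constraint in (5.4) has a lift. Since $\langle A,A'\rangle\ge0$, those constraints imply

$$q(x)=\|A-A'\|^2+\rho(x)\le\operatorname{trace}Y+\|A'\|^2+\rho(x)\le1.$$

Conversely, for $x\in B$ we may take $A=(Ex)_+$, $A'=(Ex)_-$ and $Y=A^2$. So $\Gamma$ projects onto $B$. All variables in (5.4) are bounded, so $\Gamma$ is compact.

Fix $u$ with $h(u)=1$, and put $\hat u=u/\|u\|$. The constants in the $O(\cdot)$ terms below do not depend on $u$.

*Case 1: $\hat u\in\Omega$.* For unit vectors $v$, local Lipschitz continuity of $r$ gives

$$h(v)^2=\max_x\{2\langle v,x\rangle-q(x)\}=1-\min_x\{\|x-v\|^2+\delta r(x)\}=1-\delta r(v)+O(\delta^2).$$

By the choice of $\Omega$, we get $h(-u)\le h(u)=1$ for small $\delta$. So (5.1) holds with $W=0$.

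*Case 2: $\hat u\notin\Omega$.* Choose $\bar x\in B$ with $\langle u,\bar x\rangle=1$. Then $q(\bar x)=1$, and $\bar x$ maximizes $2\langle u,\cdot\rangle-q$. Hence $2u\in\partial q(\bar x)$. It follows that $u=\bar x+O(\delta)$ and $\bar x=\hat u+O(\delta)$.

Put $H=E\bar x$. On the compact set of unit vectors $v\notin\Omega$, the quantity $\|(Ev)_-\|$ has a positive minimum $c_0$. So for small $\delta$,

$$\|H_-\|\ge c_0/2.\tag{5.5}$$

Write $2u=2E^*H+s$ with $s\in\partial\rho(\bar x)$. Homogeneity gives $\langle s,\bar x\rangle=2\rho(\bar x)$, so the subgradient inequality reads

$$\langle s,x\rangle\le\rho(x)+\rho(\bar x)\quad\text{for all }x.\tag{5.6}$$

Let $\Pi$ be the orthogonal projection onto the range of $H_-$. We show that $W=\Pi/2$ satisfies (5.1). Take a solution of (5.4) and put $\theta=\operatorname{trace}\Pi Y$. From $Y\succeq A^2$ we get

$$\|\Pi A\|^2\le\theta,\qquad\|(I-\Pi)A\|^2\le\operatorname{trace}Y-\theta.$$

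For the upper bound,

$$2\langle H,A-A'\rangle\le2\langle H_+,A\rangle+2\langle H_-,A'\rangle\le\|H\|^2+\operatorname{trace}Y-\theta+\|A'\|^2.$$

Add (5.6), and use (5.4) and $\|H\|^2+\rho(\bar x)=1$. The result is $2\langle u,x\rangle+\theta\le2$.

For the lower bound,

$$-2\langle H,A-A'\rangle\le2\langle H_-,A\rangle+2\langle H_+,A'\rangle\le\tfrac12\|H_-\|^2+2\theta+\|H_+\|^2+\|A'\|^2.$$

Let $\bar r$ be the maximum of $r$ on the unit ball, which contains $B$. Applying (5.6) at $-x$ gives $-\langle s,x\rangle\le\rho(x)+\rho(\bar x)+\delta\bar r$. Since $\theta\le\operatorname{trace}Y$, we obtain

$$-2\langle u,x\rangle-\theta\le2-\tfrac12\|H_-\|^2+\delta\bar r.$$

By (5.5), the right side is at most $2$ for small $\delta$. Thus (5.1) holds in both cases. ∎

### 5.3 Exact Values

**Theorem 5.4**

1. *Let $r$ be as in Section 5.2. Suppose it is differentiable, with $\nabla r(x)+\nabla r(-x)\ne0$ for $x\ne0$. Then $\gamma(q_0)=0$ and $\gamma(q_\delta)\ge\tau(d)$ for all $\delta>0$. Equality holds for all sufficiently small $\delta>0$.*

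2. *Item 1 applies to $r(x)=\|x_+\|^2$ on $\mathbb R^d$. For this $r$, moreover, $\gamma(q_\delta)=d$ whenever $\delta\ge36d^4$.*

3. *On $\mathcal S^g$, the function $\|H\|^2+\delta\|H_+\|^2$ has intrinsic gap exactly $g$ for every $\delta>0$.*

**Proof.** Item 1 follows from Corollary 4.4, Lemma 5.1 and Theorem 5.3. For both vectors and matrices, $r(x)=\|x_+\|^2$ satisfies

$$\nabla r(x)+\nabla r(-x)=2(x_++x_-)\ne0\quad\text{for }x\ne0.$$

So item 1 applies. Since $\tau(g(g+1)/2)=g$, this also gives the lower bound in item 3.

For the upper bound in item 3, use the lift $S\succeq H$, $\|H\|^2+\delta\|S\|^2\le w$, with the quadratic constraint in Schur complement form. Its nullity at the origin is $g+1$, and it has a certificate of rank one. The diagonal version of this lift gives $\gamma(q_\delta)\le d$ in item 2.

It remains to prove the lower bound in item 2. Take a lift with finite gap $g$, in the normal form of Section 4.1. For $0<t\le1$, the function $w-2t\sqrt{1+\delta}\,x_i+t^2$ has minimum zero on $F$. By (SD), it equals $\langle Z^i,X(\cdot)\rangle$ for some $Z^i\succeq0$.

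Choose $z^j\in F$ with $\pi z^j=(-te_j,t^2)$, where $e_j$ is the $j$th unit vector, and put $X^j=X(z^j)$. Then

$$S_{ij}:=\langle Z^i,X^j\rangle/t^2=\begin{cases}2+2\sqrt{1+\delta},&i=j,\\2,&i\ne j.\end{cases}$$

Evaluating at $z^\circ$ shows that the $Z^i$ are bounded. Along a sequence $t\downarrow0$, each $Z^i$ therefore tends to a certificate $\bar Z^i$, and each $z^j$ tends to an optimal point $y^j$. We have

$$\operatorname{trace}Z^i_{PP}=\langle Z^i_{PP},X_{PP}(y^j)\rangle=t^2,\qquad\operatorname{trace}X^j_{DD}=\langle\bar Z^i_{DD},X^j_{DD}\rangle=t^2.$$

Hence both $\langle Z^i_{PP},X^j_{PP}\rangle$ and $\langle Z^i_{DD},X^j_{DD}\rangle$ equal $t^2(1+o(1))$.

Factor $Z^i=\Phi^T\Phi$ and $X^j=\Psi\Psi^T$. Splitting $\Phi$ by columns and $\Psi$ by rows gives

$$\Phi\Psi=\Phi_P\Psi_P+\Phi_N\Psi_N+\Phi_D\Psi_D.$$

Here $\|\Phi\Psi\|^2=\langle Z^i,X^j\rangle$, and $\|\Phi_a\Psi_a\|^2=\langle Z^i_{aa},X^j_{aa}\rangle$ for each block $a$. By the triangle inequality, the numbers $M_{ij}:=\langle Z^i_{NN},X^j_{NN}\rangle/t^2$ satisfy

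$$\big|\sqrt{M_{ij}}-\sqrt{S_{ij}}\big|\le2+o(1).$$

Now $(2+\sqrt2)^2<12$, and $\delta\ge36d^4$ gives $S_{jj}>12d^2$. So for some small $t$,

$$M_{ij}<12\quad(i\ne j),\qquad M_{jj}>12(d-1)^2.$$

We finish with an argument used for semidefinite rank in [9]. Put $W_i=Z^i_{NN}$ and $W=\sum_iW_i$, and let $W^\dagger$ be the pseudoinverse. Then $W_j\preceq\operatorname{trace}(W^\dagger W_j)\,W$. Pairing with $X^j_{NN}$ gives

$$\operatorname{trace}(W^\dagger W_j)\ge\frac{M_{jj}}{\sum_iM_{ij}}>\frac{d-1}d.$$

Summing over $j$ yields $g\ge\operatorname{rank}W>d-1$. ∎

## 6 Conclusion

The primal instances of [14] keep at least their prescribed gap in every lift, of any size. For other problems, lifts can lower the gap substantially. For strictly feasible convex quadratic constraints, the semidefinite rank of the critical cone gives the exact limit.

Hardness can also be unavoidable in unconstrained, smooth and nearly isotropic problems. The function $\|x\|^2+\delta\|x_+\|^2$ is strongly convex with condition number $1+\delta$. Yet for every $\delta>0$, every lift of its epigraph has gap at least $\tau(d)\approx\sqrt{2d}$. This is consistent with the finding in [14] that the gap is not explained by conditioning.

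Our constructions use the location of the optimum, so they show what is achievable without providing a preprocessing method. We have not determined how the intrinsic gap in the last example passes from $\tau(d)$ to $d$ for intermediate values of $\delta$.
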